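# Minimax Episode Complexity for the Robust Safe Gradient Flow Residual, With and Without Anytime Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many episodes are needed to find a safe policy at which the Robust Safe Gradient Flow (RSGF) has norm at most $\epsilon$. We consider finite-horizon problems with bounded rewards, a safe initial policy, and log-policies with bounded Lipschitz gradients. No uniform constraint qualification or lower bound on action probabilities is assumed. If every deployed policy must be a safe member of the policy class, the minimax complexity is $\epsilon^{-5}$, for any number of parameters and constraints. If only the returned policy must be safe, it is $\epsilon^{-4}$ when there is a single constraint or a single parameter, and $\epsilon^{-5}$ otherwise. The lower bounds apply to all learners, however they reuse their data. When the dimension and a lower bound on the action probabilities are held fixed, the exponent is four in all cases.

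## I. Introduction

A reinforcement learning (RL) agent that trains on a physical system executes many intermediate policies before it returns a final one. If the system has safety constraints, it is natural to ask that all these policies satisfy them. This requirement, known as anytime safety, restricts where the agent may collect data. We study how much data is needed as a result, and how much of that cost is due to the anytime requirement.

### Literature Review

Mestres, Marzabal, and Cortés [1], [2] design an anytime algorithm, RSGF-RL, by discretizing the RSGF, a continuous-time form of the moving balls method [4]. They measure convergence by the norm of the update direction. Their analysis allows $O(\epsilon^{-4})$ iterations to bring its mean square below $\epsilon^2$ [1, Theorem VI.9]. It asks for batches that scale as the inverse square of a data-dependent safety margin [1, Theorem VI.4]. With fresh batches and margins of order $\epsilon^2$, the product is $\epsilon^{-8}$. The later work [3] allows biased estimators for one constraint, with convergence constants that depend on a strict feasibility margin.

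Safe black-box methods achieve $\tilde O(\epsilon^{-7})$ [5] and, for one constraint, $\tilde O(\epsilon^{-6})$ [6]. They use a different notion of approximate KKT point, so these exponents are not directly comparable with ours.

Without constraints, the optimal rate for stochastic gradient oracles is $\epsilon^{-4}$, or $\epsilon^{-3}$ under mean-square smoothness [7]. Oracle-level versions for policy gradients appear in [8]. Lower bounds for safe exploration are known for regret [9] and best-arm identification [10]. We are not aware of earlier lower bounds for the criterion of [1].

Several of our tools come from earlier work. Recursive estimation is taken from [11], [12], and was applied to constraint values in [13]. Covering arguments for reused episodes appear in [14]. The two-constraint lower bound adapts Aaronson's relational adversary method [15] to noisy queries, a model studied in [18]. It uses random paths of the kind constructed in [16]. Unpredictable paths were used for planar stationarity lower bounds in [17].

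### Statement of Contributions

Let $d$ be the number of parameters and $q$ the number of constraints. For the class in Section III, we establish the following minimax rates, up to logarithmic factors.

| Safety requirement | $\min\{d,q\}=1$ | $\min\{d,q\}\ge2$ |
|---|---|---|
| Every deployed policy | $\epsilon^{-5}$ | $\epsilon^{-5}$ |
| Returned policy only | $\epsilon^{-4}$ | $\epsilon^{-5}$ |

Specifically:

1. we prove a perturbation bound for the RSGF that needs no constraint qualification, and use it to show that a variant of RSGF-RL attains the rate $\epsilon^{-5}$;
2. we show that no anytime safe learner does better, even when $d=q=1$;
3. we show that, when $\min\{d,q\}=1$, a learner allowed to deploy unsafe policies can compute its whole path from gradients alone, and saves a factor $1/\epsilon$;
4. we construct planar problems with two constraints on which this saving is impossible.

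## II. Preliminaries

*Notation:* We write $[q]=\{1,\dots,q\}$ and use Euclidean norms. The symbols $c,C$ denote positive constants that may change between occurrences. They depend only on the quantities $\alpha,\beta,T,G,L$ introduced below.

*Constrained Markov Decision Processes:* Consider a constrained Markov decision process (CMDP) with finitely many actions, horizon $T\ge1$, discount $\gamma\in(0,1)$, reward $R_0$, and costs $R_1,\dots,R_q$. For an episode $z=(s_0,a_0,\dots,s_{T+1})$, let
$$F_j(z)=\sigma_j\sum_{t=0}^T\gamma^tR_j(s_t,a_t,s_{t+1}),$$
where $\sigma_0=-1$ and $\sigma_j=1$ otherwise. Given policies $\{\pi_\theta\}_{\theta\in\mathbb R^d}$, set $V_j(\theta)=\mathbb E_\theta[F_j]$. The parameter $\theta$ is *safe* if $V_j(\theta)\le0$ for all $j\in[q]$. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at a safe $\theta$ if some direction has negative inner product with the gradient of every active constraint.

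*The Robust Safe Gradient Flow:* Fix $\alpha,\beta>0$. For $v\in(-\infty,0]^q$ and $g=(g_0,\dots,g_q)$, let $\mathsf R(v,g)$ solve
$$\min_\xi\ \tfrac12\|\xi+g_0\|^2\quad\text{s.t.}\quad \alpha v_j+g_j^\top\xi+\tfrac\beta2\|\xi\|^2\le0,\quad j\in[q].\tag{1}$$
This is the projection of $-g_0$ onto a closed convex set containing the origin. Hence
$$g_0^\top\mathsf R(v,g)\le-\|\mathsf R(v,g)\|^2.\tag{2}$$
At a safe $\theta$, the RSGF vector field $\mathcal R(\theta)$ is obtained by taking $v_j=V_j(\theta)$ and $g_j=\nabla V_j(\theta)$. Under MFCQ, its zeros are the KKT points of the problem of minimizing $V_0$ over safe parameters [1]. We omit the auxiliary constraint on $\|\theta\|$ that [1] uses to keep iterates bounded.

## III. Problem Statement

Fix $T,\gamma$ and $G,L>0$. An *instance* consists of a CMDP, a policy class, and a safe parameter $\theta_1$, subject to the following.

**Assumption 1** *(Bounded rewards and smooth policies):* All $R_j$ take values in $[-1,1]$. For all $s,a$, the probability $\pi_\theta(a|s)$ is positive, and $\nabla_\theta\log\pi_\theta(a|s)$ is $L$-Lipschitz with norm at most $G$.

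This corresponds to [1, Assumptions 5 and 6], with the gradient bound stated in Euclidean norm. Define
$$S_\theta(z)=\sum_{t=0}^T\nabla\log\pi_\theta(a_t|s_t),\qquad \rho_{\theta',\theta}(z)=\prod_{t=0}^T\frac{\pi_{\theta'}(a_t|s_t)}{\pi_\theta(a_t|s_t)}.$$
Then $|F_j|\le T+1$, and
$$\nabla V_j(\theta)=\mathbb E_\theta[F_jS_\theta],\quad V_j(\theta')=\mathbb E_\theta[\rho_{\theta',\theta}F_j],\quad |\log\rho_{\theta',\theta}|\le(T+1)G\|\theta'-\theta\|.\tag{3}$$
It follows that $\nabla V_j$ is Lipschitz with constant $L_V=(T+1)^2L+(T+1)^3G^2$.

A *learner* knows everything about the instance except the transition probabilities. It repeatedly deploys some $\pi_\theta$ and observes an episode, and it eventually returns a parameter. Its choices may be randomized and may depend arbitrarily on past episodes.

We call $\theta$ an *$\epsilon$-solution* if it is safe and $\|\mathcal R(\theta)\|\le\epsilon$. A learner is *correct* if, on every instance, it returns an $\epsilon$-solution with probability at least $1-\delta$. It is *anytime safe* if, on every instance, with probability at least $1-\delta$ it both returns an $\epsilon$-solution and deploys only safe parameters.

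**Problem 1:** For given $d$ and $q$, determine the least worst-case expected number of episodes $N_{\rm any}$ of an anytime safe learner, and the corresponding number $N_{\rm fin}$ for a correct learner.

Clearly $N_{\rm fin}\le N_{\rm any}$. Throughout, $\delta\in(0,1/4]$, $\epsilon$ is smaller than a constant, and $\Lambda=\log(q/(\epsilon\delta))$.

## IV. Sensitivity of the Robust Safe Gradient Flow

We first bound the effect of estimation errors on (1).

**Lemma IV.1** *(Perturbation bound without constraint qualifications):* Let $\xi=\mathsf R(v,g)$ and $\xi'=\mathsf R(v',g')$, where $|v_j-v_j'|\le a$ and $\|g_j-g_j'\|\le b$ for all $j$. Then $\|\xi-\xi'\|^2\le2E$, where
$$E=\frac{\alpha a}\beta+\max\{1,\beta^{-1}\}\,b\,(\|\xi\|+\|\xi'\|).$$

*Proof.* Let $f_j(x)=(\alpha v_j+g_j^\top x)/\beta+\|x\|^2/2$ and $D=\xi'-\xi$. The Fritz John conditions give $\lambda_0,\dots,\lambda_q\ge0$, summing to one, such that
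$$\lambda_0(\xi+g_0)+\sum_{j=1}^q\lambda_j\nabla f_j(\xi)=0,\qquad\lambda_jf_j(\xi)=0.$$
Since $\xi'$ is feasible for the primed problem, $f_j(\xi')\le E$. Expanding $\sum_j\lambda_jf_j(\xi')$ around $\xi$ yields
$$-\lambda_0(\xi+g_0)^\top D+\tfrac{1-\lambda_0}2\|D\|^2\le(1-\lambda_0)E.$$
This proves the claim if $\lambda_0=0$. Otherwise, exchange the two problems to obtain
$$\lambda_0'(\xi'+g_0')^\top D+\tfrac{1-\lambda_0'}2\|D\|^2\le(1-\lambda_0')E.$$
Multiply the first inequality by $\lambda_0'$, multiply the second by $\lambda_0$, and add. Since $|(g_0'-g_0)^\top D|\le E$, we get $\frac12(\lambda_0+\lambda_0')\|D\|^2\le(\lambda_0+\lambda_0')E$. ∎

Let $h=\min\{1/\alpha,\ \beta/(4L_V),\ 1/(2L_V)\}$. Both of our algorithms use the normalized update
$$\theta^+=\theta+\frac{h\epsilon}2\,\frac{\xi}{\|\xi\|}.\tag{4}$$
Value estimates $v_j$ are *accurate* at $\theta$ if $|v_j-V_j(\theta)|\le\eta\epsilon^2$. Gradient estimates $g_j$ are accurate if $\|g_j-\nabla V_j(\theta)\|\le\eta\epsilon$. The constant $\eta$ is fixed by the next result.

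**Lemma IV.2** *(One step with accurate estimates):* There is a constant $\eta>0$ such that, for accurate $g$, the following hold.

1. If $\theta$ is safe, $v\le0$ is accurate, and $\|\mathsf R(v,g)\|<\epsilon/2$, then $\theta$ is an $\epsilon$-solution.
2. If $\|\xi\|\ge\epsilon/2$ and $g_0^\top\xi\le-\|\xi\|^2$, then $V_0(\theta^+)\le V_0(\theta)-h\epsilon^2/8$.
3. If $\theta$ is safe, $v\le0$ is accurate, $\|\xi\|\ge\epsilon/2$, and $\xi$ is feasible for (1), then $V_j(\theta^+)\le-\beta h\epsilon^2/16$ for all $j\in[q]$.

*Proof.* For 1), suppose $\|\mathcal R(\theta)\|>\epsilon$. Lemma IV.1 gives
$$\tfrac14\|\mathcal R(\theta)\|^2\le\|\mathcal R(\theta)-\mathsf R(v,g)\|^2\le C\eta\|\mathcal R(\theta)\|^2,$$
which is false for small $\eta$.

For the other items, write $\theta^+=\theta+t\xi$. Then $t\le h$ and $t\|\xi\|^2\ge h\epsilon^2/4$. Smoothness and $\epsilon\le2\|\xi\|$ give, respectively,
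$$V_0(\theta^+)\le V_0(\theta)+t\|\xi\|^2\left(-1+2\eta+\tfrac14\right),$$
$$V_j(\theta^+)\le(1-\alpha t)V_j(\theta)+t\|\xi\|^2\left(4\alpha\eta+2\eta-\tfrac\beta2+\tfrac\beta8\right).$$
For small $\eta$, the final parentheses are at most $-1/2$ and $-\beta/4$. ∎

Since $|V_0|\le T+1$, there cannot be $H=1+\lceil16(T+1)/(h\epsilon^2)\rceil$ consecutive steps as in item 2).

The lower bounds use the following criterion to exclude $\epsilon$-solutions.

**Lemma IV.3** *(Certificate of a large residual):* Let $\theta$ be safe, $A\ge1$, and $r>0$. Suppose that $\|\nabla V_0(\theta)\|\le Ar$, and that some $w$ with $\|w\|\le Ar$ satisfies
$$\nabla V_0(\theta)^\top w\le-r^2/A,\qquad V_j(\theta)+\nabla V_j(\theta)^\top w\le-r^2/A,\quad j\in[q].$$
Then $\|\mathcal R(\theta)\|\ge c_Ar$, where $c_A>0$ depends only on $A,\alpha,\beta$.

*Proof.* Let $t=\min\{\alpha,A^{-3},\beta^{-1}A^{-3}\}$. At $\xi=tw$, the $j$th constraint function in (1) is at most $(\alpha-t)V_j-tr^2/A+\beta t^2A^2r^2/2\le0$. By optimality of $\mathcal R$,
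$$-Ar\|\mathcal R\|\le\nabla V_0^\top\mathcal R+\tfrac12\|\mathcal R\|^2\le\nabla V_0^\top\xi+\tfrac12\|\xi\|^2\le-\frac{tr^2}{2A}.\qquad∎$$

## V. Algorithms and Upper Bounds

### A. An Anytime Safe Algorithm

An accurate value estimate costs order $\epsilon^{-4}$ episodes. Algorithm 1 pays this price only once every $p=\lceil1/\epsilon\rceil$ iterations. In between, it tracks the values with importance weights. The constant $C_0$ is chosen sufficiently large.

> **Algorithm 1** *(RSGF-RL with recursive value estimates).* For $i=1,\dots,H$:
>
> 1. If $p$ divides $i-1$, draw $N=\lceil C_0\epsilon^{-4}\Lambda\rceil$ episodes from $\pi_{\theta_i}$. Let $\tilde v_{i,j}$ be the average of $F_j$.
> 2. Otherwise, draw $n=\lceil C_0\epsilon^{-3}\Lambda\rceil$ episodes from $\pi_{\theta_i}$. Let $\tilde v_{i,j}$ be $\tilde v_{i-1,j}$ plus the average of $(1-\rho_{\theta_{i-1},\theta_i})F_j$.
> 3. Let $g_j$ be the batch average of $F_jS_{\theta_i}$. Set $v_j=\min\{\tilde v_{i,j},0\}$ and $\xi=\mathsf R(v,g)$.
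> 4. If $\|\xi\|<\epsilon/2$, return $\theta_i$. Otherwise, compute $\theta_{i+1}$ by (4).
>
> If the loop ends without returning, return $\theta_1$.

**Theorem V.1** *(Anytime safe upper bound):* Under Assumption 1, for all $d$ and $q$, Algorithm 1 is anytime safe and uses at most $C\epsilon^{-5}\Lambda$ episodes.

*Proof.* The number of episodes is at most $\lceil H/p\rceil N+Hn\le C\epsilon^{-5}\Lambda$.

All steps have length $h\epsilon/2$, so (3) gives $|1-\rho_{\theta_{i-1},\theta_i}|\le C\epsilon$. Each summand in step 2 has conditional mean $V_j(\theta_i)-V_j(\theta_{i-1})$. Thus $\tilde v_{i,j}-V_j(\theta_i)$ is a sum of martingale differences, one for each episode from the latest execution of step 1 onward. We set the differences to zero after termination.

Of these differences, $N$ are bounded by $C/N$, and at most $pn$ are bounded by $C\epsilon/n$. The squared bounds sum to at most
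$$C\left(\frac1N+\frac{p\epsilon^2}n\right)\le\frac{C\epsilon^4}{C_0\Lambda}.$$
Each gradient estimate averages at least $n$ bounded, conditionally unbiased vectors. By Lemma A.1 and a union bound, all estimates are accurate with probability at least $1-\delta$.

On this event, suppose $\theta_i$ is safe. Truncation at zero then preserves accuracy. By Lemma IV.2, the algorithm either returns an $\epsilon$-solution or moves to a safe parameter. By (2), each move decreases $V_0$ by at least $h\epsilon^2/8$, so it returns within $H$ iterations. ∎

No safety margin is required at $\theta_1$.

### B. Dropping the Anytime Requirement

When $\min\{d,q\}=1$, a suitable direction can be chosen without knowing the constraint values.

**Lemma V.2** *(A direction valid for all constraint values):* Let $\min\{d,q\}=1$, and define
$$\mathcal V(g)=\{v\le0:\|\mathsf R(v,g)\|\ge\epsilon/2\}.$$
If this set is nonempty, there is $\xi$ with $\|\xi\|\ge\epsilon/2$ and $g_0^\top\xi\le-\|\xi\|^2$ that is feasible for (1) for every $v\in\mathcal V(g)$.

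*Proof.* If $q=1$, the set $\mathcal V(g)\subset(-\infty,0]$ is closed by Lemma IV.1. Take $\xi=\mathsf R(\max\mathcal V(g),g)$. It satisfies (2) and remains feasible when $v$ decreases.

If $d=1$, then $\mathsf R(v,g)$ lies between $0$ and $-g_0$. Take $\xi=-\frac\epsilon2\operatorname{sign}(g_0)$. For $v\in\mathcal V(g)$, it lies between $0$ and $\mathsf R(v,g)$, and is therefore feasible. Moreover $|g_0|\ge\epsilon/2$, so $g_0\xi\le-\xi^2$. ∎

**Theorem V.3** *(One constraint or one parameter):* Under Assumption 1, if $\min\{d,q\}=1$, then $N_{\rm fin}\le C\epsilon^{-4}\Lambda\log(1/\epsilon)$.

*Proof.* The learner first builds a path. At $\theta_i$, it estimates the gradients $g$ from $\lceil C_0\epsilon^{-2}\Lambda\rceil$ episodes. It ends the path if $\mathcal V(g)$ is empty or $i=H$. Otherwise, it applies (4) with the direction from Lemma V.2. Call the path $\theta_1,\dots,\theta_M$.

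Let $\tau=\beta h\epsilon^2/32$. To *test* a parameter, the learner estimates its constraint values from $\lceil C_0\epsilon^{-4}\Lambda\rceil$ fresh episodes, and accepts if all estimates are at most $-\tau$.

Starting with the indices $(1,M+1)$, the learner performs bisection. An accepted midpoint replaces the lower index, and a rejected one replaces the upper index. When the indices are $(i,i+1)$, it returns $\theta_i$. There are $O(\log(1/\epsilon))$ tests, which gives the stated count.

By Lemma A.1, with probability at least $1-\delta$, all gradients are accurate and all test estimates have error at most $\tau$. On this event, the path ends at a point where $\mathcal V(g)$ is empty, by Lemma IV.2(2). The returned $\theta_i$ is safe, because it was accepted or equals $\theta_1$.

Suppose it is not an $\epsilon$-solution. Lemma IV.2(1), applied to the true values, shows that $(V_j(\theta_i))_{j\in[q]}\in\mathcal V(g)$ at iteration $i$. Hence $i<M$, and the chosen direction is feasible for the true values. Lemma IV.2(3) gives $V_j(\theta_{i+1})\le-2\tau$ for all $j\in[q]$. Thus $\theta_{i+1}$ could not have been rejected, a contradiction. ∎

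### C. Policies With Uniform Coverage

The off-policy analysis in [1] assumes that all action probabilities exceed some $\nu>0$. If $\nu$ is treated as a constant, the exponent improves.

**Proposition V.4** *(Bound depending on coverage):* Suppose Assumption 1 holds and $\pi_\theta(a|s)\ge\nu$ for all $\theta,s,a$. Then an anytime safe learner needs at most
$$C\nu^{-2(T+1)}\epsilon^{-4}\left(d\log\frac1{\nu\epsilon}+\Lambda\right)\quad\text{episodes}.$$

*Proof.* Draw all episodes from $\pi_{\theta_1}$. Run Algorithm 1 with the averages of $\rho_{\theta,\theta_1}F_j$ and $\rho_{\theta,\theta_1}F_jS_\theta$ as estimates at $\theta$. These functions have norm and Lipschitz constant at most $C\nu^{-(T+1)}$.

The iterates stay within distance $C/\epsilon$ of $\theta_1$. This ball has a net of mesh $c\nu^{T+1}\epsilon^2$ whose logarithmic size is at most $Cd\log(1/(\nu\epsilon))$. Lemma A.1 and a union bound make the estimates accurate on the whole ball with probability at least $1-\delta$. Conclude as in Theorem V.1. ∎

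## VI. Lower Bounds

Our hard instances have one relevant decision. From a fixed initial state, an action leads to an absorbing state $s'\in\{-1,1\}$, where rewards and costs vanish and the policy is uniform. Only the mean of $s'$ under each action is unknown.

Each construction has an integer parameter $K\ge16$, and we set
$$r=1/K,\qquad m=r^2.$$
The policies are smooth, and $\|\nabla\pi_\theta\|/\pi_\theta$ and $\|\nabla^2\pi_\theta\|/\pi_\theta$ are bounded by absolute constants. Replacing $\pi_\theta$ by $\pi_{\lambda\theta}$, for a small constant $\lambda$, therefore enforces Assumption 1. This rescaling changes only the constant $A$ in Lemma IV.3, so we omit it from the notation.

We take $K$ to be a power of two of order $1/\epsilon$ with $c_Ar>\epsilon$. Any point certified by Lemma IV.3 then fails to be an $\epsilon$-solution. The bounds extend to larger $d$ and $q$ by adding unused parameters and repeating constraints.

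### A. The Cost of Certifying One Policy

**Proposition VI.1** *(Baseline lower bound):* For all $d,q\ge1$, one has $N_{\rm fin}\ge c\epsilon^{-4}\log(1/\delta)$. This remains true for instances whose action probabilities are all at least $1/8$.

*Proof.* Use actions $(\iota,\sigma)\in\{0,1\}\times\{\pm1\}$, with
$$\pi_\theta(\iota,\sigma)=\tfrac14\left(1+\tfrac\sigma2\sin^{1+\iota}(\theta/K)\right).$$
Let $\theta_1=0$, $R_0=\sigma(1-\iota)$, and $R_1=s'$. Then $V_0=-\frac14\sin(\theta/K)$.

In the first instance, $s'$ has mean $-m$, so $V_1=-m$. In the second, it has mean $-m+8m\sigma\iota$, so $V_1=m(2\sin^2(\theta/K)-1)$.

By Lemma IV.3 with $w=\pm r$, every $\epsilon$-solution of the first instance has $|\cos(\theta/K)|<1/2$. Such a point is unsafe in the second. Each episode contributes Kullback–Leibler divergence at most $Cm^2$, so Lemma A.2 gives the result. ∎

### B. The Cost of Anytime Safety

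An anytime safe learner can be forced to pay this price at order $1/\epsilon$ different locations.

**Theorem VI.2** *(Anytime safe lower bound):* For all $d,q\ge1$, one has $N_{\rm any}\ge c\epsilon^{-5}\log(1/\delta)$. The hard instances satisfy MFCQ at every safe parameter and have action probabilities at least $c\epsilon^2$.

*Proof.* Let the actions be $-K,\dots,K$, and let $Z$ have the standard logistic density $f$. With probability $1-1/K$, the policy $\pi_\theta$ selects the action nearest to $\theta+Z$. Otherwise, it selects a uniform action. The required derivative bounds follow from $|f'|,|f''|\le f$.

Set $\theta_1=0$, $R_0=a/K$, and $R_1=s'$. Then
$$V_0'(\theta)=-\frac{1-1/K}{K}\sum_{l=-K+1}^Kf(l-\tfrac12-\theta)\in[-Cr,-cr]\quad\text{for }|\theta|\le K.$$

In instance $0$, the mean of $s'$ is always $-m$. By Lemma IV.3 with $w=r$, all its $\epsilon$-solutions have $|\theta|>K$.

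In instance $k\in\{4,\dots,K\}$, the mean is $3m$ if $|a|\ge k$, and $-m$ otherwise. Thus
$$V_1(\theta)=m\big(4\,\mathbb P_\theta(|a|\ge k)-1\big).$$
The initial parameter is safe, since $2e^{-7/2}+1/K<1/4$. Every $\theta$ with $|\theta|\ge k$ is unsafe. MFCQ holds because $V_1'(\theta)\ne0$ for $\theta\ne0$.

Stop the learner when it terminates or first selects a parameter with $|\theta|\ge k$, either for deployment or as its output. The latter event has probability at least $1-\delta$ in instance $0$, and at most $\delta$ in instance $k$.

Let $N_k$ count the episodes before this stop whose action satisfies $|a|\ge k$. Only these episodes distinguish the two instances, and each contributes divergence at most $Cm^2$. Lemma A.2 gives
$$\mathbb E_0[N_k]\ge cm^{-2}\log(1/\delta).$$
An episode deployed at $\theta$ can contribute to $N_k$ only if $k>|\theta|$. Its expected contribution to $\sum_kN_k$ is therefore at most
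$$\sum_{|\theta|<k\le K}\mathbb P_\theta(|a|\ge k)\le1+\sum_{k>|\theta|}2e^{-(k-1/2-|\theta|)}\le C.$$
Summing over $k$, the expected number of episodes in instance $0$ is at least $cKm^{-2}\log(1/\delta)=cK^5\log(1/\delta)$. ∎

### C. Two Constraints

We now show that bisection, or any other use of unsafe policies, cannot help substantially when $d,q\ge2$.

The safe set will be a thin tube around a hidden path. Each constraint has a known family of narrow valleys: horizontal for the first, and rising in steps for the second. The two families coincide periodically. Between these meetings, a hidden offset of order $m$ switches one constraint off, and the tube follows the other. The tube thus turns without creating a dead end at which the residual would be small.

**Theorem VI.3** *(Lower bound without anytime safety):* For all $d,q\ge2$, one has $N_{\rm fin}\ge c\epsilon^{-5}/\log^2(1/\epsilon)$. This holds even if the learner may deploy arbitrary policies outside the class. The hard instances satisfy MFCQ at every safe parameter and have action probabilities at least $c\epsilon^2$.

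*Proof.* *Step 1: The value functions.* A path is a sequence $X_0=0,X_1,\dots,X_K$ with increments $b_k=X_{k+1}-X_k\in\{0,1\}$. We identify it with its set of edges
$$\mathcal P=\{(k,X_k,b_k):0\le k<K\}\subset\mathcal E=\{0,\dots,K-1\}^2\times\{0,1\}.$$
Fix smooth functions as follows:

- $\zeta$ is nondecreasing, equals $0$ on $(-\infty,1/3]$, and equals $1$ on $[2/3,\infty)$;
- $\mu$ takes values in $[0,1]$, equals $1$ on $[1/3,2/3]$, and vanishes outside $(0,1)$;
- $\varphi$ takes values in $[0,1]$, equals $1$ on $[-1/4,1/4]$, and vanishes outside $(-1/2,1/2)$;
- $\psi$ is nondecreasing on $[0,\infty)$, with $\psi(z)=z^2$ for $z\le3/2$ and $\psi(z)=3$ for $z\ge2$.

Write $\theta=(t,x)$ and $u=\frac14+(K-1)\sin^2(t/K)$. The function $\chi(z)=\zeta(z+\frac12)-\zeta(z-\frac12)$ is supported in $[-1/6,7/6]$, and $\sum_{k=0}^{K-1}\chi(u-k)=1$.

For $j\in\{1,2\}$ and $e=(k,z,b)\in\mathcal E$, define the known functions
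$$\Gamma_j(u)=(j-1)\sum_{l=0}^{K-1}\zeta(u-l),\qquad W_j=m+m\,\psi\!\left(\frac{\operatorname{dist}(x-\Gamma_j(u),\mathbb Z)}r\right),$$
$$\Phi_{j,e}=\varphi\big(x-z-b\,\zeta(u-k)\big)\big[2\chi(u-k)+3\mu(u-k)\mathbf 1_{\{b\ne j-1\}}\big].$$
These are smooth in $\theta$. We have $\|\nabla W_j\|\le Cr$ and $\|\nabla^2W_j\|\le C$. Each $\Phi_{j,e}$ and its first two derivatives are bounded by $C$.

Up to a common constant factor, the instance associated with $\mathcal P$ will have
$$V_0=-\sin(t/K),\qquad V_j=W_j-m\sum_{e\in\mathcal P}\Phi_{j,e}.\tag{5}$$

*Step 2: Realization as a CMDP.* Define a distribution $p_e(\theta)$ on $\mathcal E$ as follows. With probability $1/2$, choose a uniform edge. Otherwise, add independent logistic variables to $u$ and $x$, take the nearest elements of $\{0,\dots,K-1\}$, and append a fair bit. The first two derivatives of $p_e$ are bounded by $Cp_e$. On the support of $\Phi_{j,e}$, both $|u-k|$ and $|x-z|$ are at most $2$, so $p_e\ge c$ there.

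Actions are pairs $(\iota,\sigma)$ with $\sigma=\pm1$ and $\iota\in\{0,1,2\}\cup(\{1,2\}\times\mathcal E)$. Set $W_0=\sin(t/K)$ and
$$\pi_\theta(j,\sigma)=\frac{1+\kappa\sigma W_j}{10},\qquad\pi_\theta((j,e),\sigma)=\frac{p_e+\kappa\sigma\Phi_{j,e}}{10}.$$
For a small absolute constant $\kappa$, these probabilities sum to one, are at least $c/K^2$, and satisfy the required derivative bounds.

Action $(j,\sigma)$ yields $R_j=\sigma$ and a uniform $s'$. Action $((j,e),\sigma)$ yields $R_j=-\sigma s'$, where $s'$ has mean $m\mathbf 1_{\{e\in\mathcal P\}}$. All other rewards and costs are zero. The value functions are $\kappa/5$ times those in (5). We drop this factor, which affects only $A$ in Lemma IV.3.

*Step 3: Location of the solutions.* Let $\Gamma(u)=\sum_lb_l\zeta(u-l)$, $y=x-\Gamma(u)$, and $k=\lfloor u\rfloor$. On $[l-1/6,l+7/6]$ we have $\Gamma(u)=X_l+b_l\zeta(u-l)$. Consequently,
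$$V_j=W_j-m\varphi(y)(2+3o_j),\qquad o_j=\mu(u-k)\mathbf 1_{\{b_k\ne j-1\}}.$$
Call constraint $j$ *aligned* if $\Gamma(u)-\Gamma_j(u)$ is an integer. The constraint $j=b_k+1$ is aligned and has $o_j=0$. The other constraint is aligned or has $o_j=1$.

If $V_{b_k+1}\le0$, then $\varphi(y)>0$, so $|y|<1/2$. It follows that $\psi(|y|/r)\le1$, and hence $|y|\le r$. On the other hand, for $|y|\le3r/2$,
$$V_j=y^2-m(1+3o_j)\ \text{ if $j$ is aligned},\qquad V_j\le-m\ \text{ if }o_j=1.\tag{6}$$
The safe set is therefore exactly $\{|y|\le r\}$. It contains $\theta_1=(0,0)$.

At a safe point, take $w=(\pm c_1r,-c_2y)$. We have $\|\nabla V_j\|\le Cr$. For a small constant $c_2$, (6) gives $V_j-c_2y\,\partial_xV_j\le-c_2r^2$ in both cases. For a sufficiently smaller $c_1$, it follows that
$$V_j+\nabla V_j^\top w\le-c_2r^2/2,\qquad j=1,2.$$
This verifies MFCQ. If $|\cos(t/K)|\ge1/4$, one choice of sign also gives $\nabla V_0^\top w\le-c_1r^2/4$, and Lemma IV.3 applies. Thus every $\epsilon$-solution has $\sin^2(t/K)>15/16$, and so
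$$l=\lfloor u\rfloor\ge3K/4,\qquad|x-X_l|<2.\tag{7}$$

*Step 4: A random pair of paths.* Let $J=1+\log_2K$. Assign independent uniform variables $U_I\in[0,1]$ to the dyadic intervals $I\subset\{0,\dots,K-1\}$, and set
$$X_l=\Big\lfloor\frac1J\sum_{i<l}\ \sum_{I\ni i}U_I\Big\rfloor.$$
Each $i$ lies in $J$ intervals, so this defines a path $\mathcal P$. Choose $k$ uniformly in $\{0,\dots,K/2-1\}$, and resample all $U_I$ with $I\subset\{k,\dots,K-1\}$. Call the new path $\mathcal P'$. The pair $(\mathcal P,\mathcal P')$ is exchangeable, and the two paths share all edges of index less than $k$.

For $l>k$, the set $\{k,\dots,l-1\}$ contains a dyadic interval $I$ of size at least $(l-k)/4$. The resampled $U_I$ enters the sum defining $X_l'$ with coefficient $|I|/J$. Conditioning on all other variables gives
$$\mathbb P(X_l'=z\mid\mathcal P,k)\le\frac{4J}{l-k}.$$
Averaging over $k$, and bounding the case $k=l$ by one, we obtain for every edge $e$
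$$\mathbb P(e\in\mathcal P'\setminus\mathcal P\mid\mathcal P)\le CJ^2/K.\tag{8}$$
By (7), for every fixed $\theta$,
$$\mathbb P(\theta\text{ is an $\epsilon$-solution for }\mathcal P'\mid\mathcal P)\le64J/K.\tag{9}$$

*Step 5: The number of episodes.* An episode of any policy can be simulated with at most one *query*: choose an edge $e$ and observe a sign with mean $m\mathbf 1_{\{e\in\mathcal P\}}$. Let $Q$ be the number of queries. We may assume $\mathbb E[Q]<\infty$, and we first fix the learner's internal randomness.

Let $\mathcal T_n$ consist of the answer strings of length $n$ that the learner can reach, together with the shorter strings at which it stops. Write $L_{\mathcal P}(\omega)$ for the probability of the string $\omega$ under $\mathcal P$. Define
$$\Psi_n=\sum_{\omega\in\mathcal T_n}\mathbb E\big[B(L_{\mathcal P}(\omega),L_{\mathcal P'}(\omega))\big],\qquad B(a,b)=\frac{ab}{a+b}.$$
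Then $\Psi_0=1/2$, and $B$ is symmetric, homogeneous of degree one, and at most $\min\{a,b\}$.

Suppose the learner queries $e$ after $\omega$, and let $a,b$ be the two likelihoods of $\omega$. If $e$ lies in both paths or in neither, the total contribution of the two extensions of $\omega$ is still $B(a,b)$. If $e\in\mathcal P'\setminus\mathcal P$, it decreases by
$$B(a,b)-\tfrac12B(a,b(1+m))-\tfrac12B(a,b(1-m))\le\frac{8m^2a^2b^2}{(a+b)^3}\le8m^2a.$$
Here we used $\partial_b^2B=-2a^2/(a+b)^3$ and $m\le1/2$. The decrease is thus charged to the path that does not contain $e$. By exchangeability and (8),
$$\Psi_n-\Psi_{n+1}\le\frac{Cm^2J^2}K\,\mathbb P(Q>n).\tag{10}$$

To bound $\Psi_n$ from above, consider a string at which the learner stops. Use $B\le L_{\mathcal P'}$ if its output is not an $\epsilon$-solution for $\mathcal P'$, and $B\le L_{\mathcal P}$ otherwise. For the remaining strings, use $B\le L_{\mathcal P}$. With (9), this gives
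$$\Psi_n\le\mathbb P(\text{error})+64J/K+\mathbb P(Q>n).$$
Sum (10), let $n\to\infty$, and average over the learner's randomness. We obtain
$$\frac12-\delta-\frac{64J}K\le\frac{Cm^2J^2}K\,\mathbb E[Q].$$
For large $K$, the left side is at least $1/8$. Hence $\mathbb E[Q]\ge cK^5/J^2$ for the random path, and therefore for some fixed path. ∎

### D. Consequences

Combining Theorems V.1, V.3, VI.2, and VI.3 with Proposition VI.1 answers Problem 1.

**Corollary VI.4** *(Minimax rates):* Fix $d,q\ge1$ and $\delta\in(0,1/4]$. Over the instances satisfying Assumption 1, up to factors polylogarithmic in $1/\epsilon$,
$$N_{\rm any}\asymp\epsilon^{-5},\qquad N_{\rm fin}\asymp\begin{cases}\epsilon^{-4},&\min\{d,q\}=1,\\ \epsilon^{-5},&\min\{d,q\}\ge2.\end{cases}$$
If instead $\delta\le\epsilon/q$, then $N_{\rm any}=\Theta(\epsilon^{-5}\log(1/\delta))$, with no logarithmic gap.

**Remark VI.5** *(Other optimality criteria):* Suppose a safe $\theta$ is an approximate Fritz John point with the scaling used in [19]. That is, some convex weights satisfy $\|\sum_{j\ge0}\lambda_j\nabla V_j\|\le\epsilon$ and $\sum_{j\ge1}\lambda_j|V_j|\le\epsilon^2$. Combining (2) and the constraints of (1) with these weights gives
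$$\min\{1,\beta/2\}\|\mathcal R\|^2\le\epsilon\|\mathcal R\|+\alpha\epsilon^2.$$
Hence $\|\mathcal R\|\le C\epsilon$, and our lower bounds apply to this criterion too. They also apply to methods that use a stochastic first-order oracle with bounded noise, since one episode implements such an oracle by (3). For this criterion, two noisy constraints in the plane already force a larger exponent than the unconstrained rate $\epsilon^{-4}$ of [7]. •

**Remark VI.6** *(Scope of the exponent five):* The hard instances depend on $\epsilon$. Their solutions lie at distance at least of order $1/\epsilon$ from $\theta_1$, and MFCQ does not hold uniformly over them. We make no claim for classes with a uniform constraint qualification.

Their smallest action probabilities also tend to zero, and this is necessary in fixed dimension. For fixed $d$ and $\nu\le1/8$, Propositions V.4 and VI.1 show that the exponent is four, with a factor $\nu^{-2(T+1)}$ in the upper bound. Finally, Theorem VI.2 requires deployed policies to belong to the given class, whereas Theorem VI.3 does not. •

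## VII. Conclusions

We have determined the episode complexity of reaching a safe policy with small RSGF residual, up to logarithms, under boundedness and smoothness alone. A variant of RSGF-RL with recursive value estimates is minimax optimal among anytime safe learners. In this minimax sense, anytime safety costs a factor $1/\epsilon$ when there is one constraint or one parameter, and at most logarithmic factors otherwise. It remains open to close the logarithmic gaps, and to find the sharp joint dependence on coverage and on a quantitative constraint qualification.

## Appendix

The proofs use two known probabilistic results.

**Lemma A.1** *(Azuma–Hoeffding inequality for vectors [20, Theorem 3.5]):* Let $D_1,\dots,D_n$ be martingale differences in a Euclidean space, with $\|D_k\|\le a_k$ almost surely for constants $a_k$. For every $t>0$,
$$\mathbb P\Big(\Big\|\sum_kD_k\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_ka_k^2}\Big).$$

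**Lemma A.2** *(Change of measure [21, Lemma 1]):* Suppose a learner adaptively samples from finitely many arms, where arm $a$ has mutually absolutely continuous laws $P_a$ and $P_a'$ in two models. Consider a stopping time that is almost surely finite in both, and let $N_a$ count the samples of arm $a$ up to that time. Suppose an event determined by that time has probability at least $1-\delta$ in the first model and at most $\delta$ in the second, where $\delta\le1/4$. Then, with expectations taken in the first model,
$$\sum_a\mathbb E[N_a]\,\mathrm{KL}(P_a\|P_a')\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta.$$
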